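\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{:=}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[A Sharp Smallness Condition in Risk-Sensitive Control]
{A Sharp Smallness Condition in Risk-Sensitive\\
Control of Asymptotically Flat Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider ergodic risk-sensitive control of uniformly nondegenerate,
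asymptotically flat diffusions with state-dependent noise.
Arapostathis, Borkar and Suresh Kumar treat this problem by a relative value
iteration for a truncated game, under a smallness condition $\Theta\le1$ that
ties the Lipschitz constants of the data to the contraction rate.
We show that the constant $1$ cannot be increased.
With $\Theta$ arbitrarily close to $1$, we construct a planar problem for which
every truncation leads to a wrong value, scalar problems with actions in $[-N,N]$
for which the iteration started at zero needs time exponential in $N$, and a scalar
problem with unbounded actions whose optimal cost depends on the initial state.
For every nonconstant bounded Lipschitz diffusion matrix, we find the threshold
and the best a priori gradient bound in the limit of large contraction rate.
When the effect of the control on the drift is bounded, we show that the gradient
is bounded without any smallness condition, though not uniformly in the action set.
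\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the range of validity of the relative value iteration for
risk-sensitive control proposed in \cite[Section~4]{ABK}.
A logarithmic transformation turns the control problem into a zero-sum game in
which the maximizer has unbounded actions.
If the relative value function has bounded gradient, these actions can be
truncated to a ball, and the convergence theorem of \cite{ABK} for games applies.
For a contracting drift and a constant diffusion matrix, such a bound holds for
every Lipschitz cost \cite{FM}.
For a state-dependent diffusion matrix $a$, the bound of \cite{BS}, which is the one
used in \cite{ABK}, requires that
\begin{equation}\label{small}
\Theta\;\df\;\frac{2\,\|a\|_\infty^2\,\Lip(a^{-1})\,\Lip(h)}{c^2}\;\le\;1\,,
\end{equation}
where $h$ is the running cost and $c$ is the contraction rate.

One might suspect that \eqref{small} is an artifact of the proof.
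For compact action sets, solvability of the HJB equation \cite{ABS}, convergence
of the untruncated iteration \cite{AB}, and exponential rates for a discrete-time
variant \cite{AP} have since been obtained from Lyapunov conditions.
Also, for risk-neutral problems with state-dependent noise, gradient bounds that
are uniform in time need no smallness of the cost \cite{CCDE}.
We show that \eqref{small} is nevertheless sharp, including its constant.
The noise is bounded, Lipschitz and uniformly nondegenerate throughout.

In Section~2, we describe the model and quote the results that we use.
In Section~3, we fix an arbitrary nonconstant $a$ and determine, as $c\to\infty$,
the best gradient bound that depends only on the noise, $c$ and $\Lip(h)$.
It is finite up to an explicit threshold and infinite beyond it.
We also prove that an individual problem has bounded gradient, whatever the value
of $\Theta$, if the control changes the drift by a bounded amount.
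In Section~4, we give three examples with $\Theta$ arbitrarily close to $1$.
In the first, the actions are unbounded, the optimal cost depends on the initial
state, and the iteration diverges.
In the second, the action set is $[-1,1]$, and the iteration converges to a wrong
value for every truncation radius.
In the third, the action set is $[-N,N]$, and the iteration started at zero,
truncated or not, has an error of order at least $N$ up to time $\E^{\kappa N}$.

\section{Problem Description}

\subsection{State dynamics}
The state evolves in $\RR^d$ according to
\begin{equation*}
\D X(t)\;=\;b\bigl(X(t),u(t)\bigr)\,\D t+\sigma\bigl(X(t)\bigr)\,\D W(t)\,,
\end{equation*}
where $W$ is a standard Wiener process and $u(\cdot)$ is a non-anticipative control
with values in a metric space $U$.
Except in Section~\ref{S-unb}, $U$ is compact.
Passing to relaxed controls changes none of the HJB equations below.
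We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm
of $\sigma$.
The matrices $a\df\sigma\sigma\transp$ and $a^{-1}$ are measured in the operator
norm, and $A\df\|a\|_\infty$.
Lipschitz constants refer to the variable $x$ and are uniform in $u$.

\smallskip
\noindent\emph{Assumptions on the Data:}
\begin{itemize}
\item[(H1)]
The drift $b$ and the running cost $h\colon\RR^d\times U\to\RR$ are continuous,
$\Lip(b)$ and $\Lip(h)$ are finite, and $h$ is bounded below.
\item[(H2)]
The matrix $\sigma$ is bounded and Lipschitz, and $a$ is uniformly positive definite.
\end{itemize}

\smallskip
\noindent\emph{Asymptotic Flatness with Rate $c>0$:}
\begin{itemize}
\item[(H3)]
For $u\in U$ and $x\ne y$, with $n\df(x-y)/|x-y|$,
\[
\bigl(b(x,u)-b(y,u)\bigr)\cdot(x-y)
+\tfrac12\bigl|(I-nn\transp)\bigl(\sigma(x)-\sigma(y)\bigr)\bigr|^2
\;\le\;-c\,|x-y|^2\,.
\]
\end{itemize}

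\begin{remark}
Hypothesis (H3) goes back to \cite{BB}.
It is (B3)(i) of \cite{ABK} with $Q=\frac12I$, and \eqref{small} is (B3)(ii).
Some normalization of $Q$ is needed, since rescaling $Q$ rescales $c$.
With ours, $c$ is the rate of contraction in mean.
This matches \cite[Theorem~4.1]{ABK}, where the radius is the smaller root of
$\frac12A^2\Lip(a^{-1})\,p^2-cp+\Lip(h)$.
We omit the requirement in \cite{ABK} that $b$ be bounded, because it contradicts
asymptotic flatness as $|x-y|\to\infty$.
On the other hand, (H2) is stronger than the local nondegeneracy assumed there.
\end{remark}

\begin{definition}
With $n$ as in (H3), we set
\[
\mu\;\df\;\sup_{x\ne y}\;\frac{n\transp\bigl(a(x)-a(y)\bigr)n}{|x-y|}\,,\qquad
\theta\;\df\;\frac{2\mu\Lip(h)}{c^2}\,.
\]
\end{definition}

The identity $a(x)-a(y)=a(x)\bigl(a^{-1}(y)-a^{-1}(x)\bigr)a(y)$ shows that
$0\le\theta\le\Theta$.

\subsection{The control problem and the truncated games}
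The controller minimizes
\[
\limsup_{T\to\infty}\;\frac1T\,\ln\Exp_x\biggl[\exp\int_0^Th\bigl(X(t),u(t)\bigr)\,\D t\biggr]\,.
\]
Let $\mathcal L^uf\df\frac12\tr(a\nabla^2f)+b(\cdot,u)\cdot\nabla f$.
For $R\in(0,\infty]$ define
\begin{align*}
H_R(x,p)&\;\df\;\max_{w\in\RR^d,\,|w|\le R}\bigl[w\cdot p-\tfrac12w\transp a^{-1}(x)w\bigr]
+\min_{u\in U}\bigl[b(x,u)\cdot p+h(x,u)\bigr]\,,\\
F_R[\varphi]&\;\df\;\tfrac12\tr(a\nabla^2\varphi)+H_R(x,\nabla\varphi)\,.
\end{align*}
We drop the subscript when $R=\infty$; the maximum then equals
$\frac12p\transp a(x)p$.
Note that $H_R(x,p)\le H(x,p)$, with equality if and only if $|a(x)p|\le R$, and that
\[
\min_{u\in U}\bigl[\mathcal L^u\E^\varphi+h(\cdot,u)\,\E^\varphi\bigr]\;=\;\E^\varphi F[\varphi]\,.
\]

By (H3), $b(x,u)\cdot x\le-c|x|^2+C|x|$.
Hence for $0<\lambda\le c/(4A)$ the function $\mathcal V_\lambda(x)\df\E^{\lambda|x|^2}$
satisfies
\begin{equation}\label{lyap}
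\mathcal L^u\mathcal V_\lambda+|h(\cdot,u)|\,\mathcal V_\lambda
\;\le\;\bigl(C_\lambda-c\lambda|x|^2\bigr)\mathcal V_\lambda\qquad\forall u\in U\,.
\end{equation}
Also, if $R<\infty$, then $(b(x,u)+w)\cdot x$ is bounded above for $|w|\le R$, so that
\begin{equation}\label{shift}
H_R(x,p+\lambda x)\;\le\;H_R(x,p)+C\lambda\qquad\forall x,p\in\RR^d,\ \lambda\ge0\,.
\end{equation}

In view of \eqref{lyap}, the following is a special case of
\cite[Theorems~4.1--4.2]{ABS}; see also \cite[Theorem~3.3]{AB}.

\begin{theorem}\label{T-abs}
Assume \textup{(H1)--(H3)}.
The optimal cost is a constant $\beta$, and there is a solution
$\varphi^*\in C^2(\RR^d)$ of $F[\varphi^*]=\beta$, $\varphi^*(0)=0$, with the following
property.
Under a minimizing selector, with $\tau$ the hitting time of any closed ball,
\begin{equation}\label{rep}
\E^{\varphi^*(x)}\;=\;\Exp_x\Bigl[\E^{\int_0^\tau(h-\beta)\,\D t}\,
\E^{\varphi^*(X(\tau))}\,;\;\tau<\infty\Bigr]\,.
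\end{equation}
\end{theorem}

We call $\varphi$ \emph{subquadratic} if $\limsup_{|x|\to\infty}\varphi(x)/|x|^2\le0$.
By \eqref{lyap}, the process $\E^{\int_0^t(h-\beta)\,\D s}\,\mathcal V_\lambda(X(t))$ is
a supermartingale until it hits a sufficiently large ball.
Thus \eqref{rep} gives $\E^{\varphi^*}=O(\mathcal V_\lambda)$ for every small $\lambda$,
and $\varphi^*$ is subquadratic.

The relative value iteration with truncation radius $R$ is
\begin{equation}\label{rvi}
\partial_t\varphi(t,x)\;=\;F_R[\varphi(t,\cdot)](x)-\varphi(t,0)\,,\qquad
\varphi(0,\cdot)=\varphi_0\,.
\end{equation}
Initial conditions are always Lipschitz and of class $C^2$.
For $R<\infty$, after a constant is added to its payoff, the underlying game satisfies
the hypotheses of \cite{ABK} with the Lyapunov function $(1+|x|^2)^{3/4}$.
We therefore have the following from
\cite[Theorems~2.2 and~3.1, and Lemma~3.1]{ABK}.

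\begin{theorem}\label{T-abk}
Assume \textup{(H1)--(H3)}, and let $R<\infty$.
There exist $\beta_R\in\RR$ and $\varphi_R\in C^2(\RR^d)$ with
$F_R[\varphi_R]=\beta_R$, $\varphi_R(0)=0$ and $\varphi_R=O(|x|^{3/2})$ at infinity.
Equation \eqref{rvi} has a unique classical solution which is $O(|x|^{3/2})$ on bounded
time intervals, and this solution converges pointwise to $\varphi_R+\beta_R$ as
$t\to\infty$.
\end{theorem}

If $\varphi$ solves \eqref{rvi}, then $V\df\varphi+\int_0^t\varphi(s,0)\,\D s$ solves
$\partial_tV=F_R[V]$.
For $R=\infty$ we follow \cite{AB} and work with the solution for which
\[
V(t,x)\;=\;\inf_{u(\cdot)}\;\ln\Exp_x\Bigl[\E^{\int_0^th\,\D s+\varphi_0(X(t))}\Bigr]\,.
\]
If $h$ is replaced by $\hat h$ and $\varphi_0$ is kept fixed, then
\begin{equation}\label{stab}
|\hat V(t,x)-V(t,x)|\;\le\;t\,\|\hat h-h\|_\infty\,.
\end{equation}
This is clear for $R=\infty$.
For $R<\infty$ it follows from the maximum principle, on penalizing by
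$\lambda|x|^2$ and using \eqref{shift}.

The next lemma says exactly when the truncated iteration has the correct limit.

\begin{lemma}\label{L-comp}
Assume \textup{(H1)--(H3)}.
\begin{itemize}
\item[(a)]
If $\varphi\in C^2(\RR^d)$ is subquadratic and $F[\varphi]$ is constant, then
$\varphi-\varphi^*$ is constant.
\item[(b)]
Let $R<\infty$.
If $\|a\nabla\varphi^*\|_\infty\le R$, then $(\beta_R,\varphi_R)=(\beta,\varphi^*)$.
Otherwise $\beta_R<\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
We claim that if $\varphi_1,\varphi_2\in C^2(\RR^d)$ satisfy
$F[\varphi_1]\le\varrho\le F[\varphi_2]$ for a constant $\varrho$, and $\varphi_2$ is
subquadratic, then $\varphi_2-\varphi_1$ is constant.
Let $v$ be a minimizing selector for $\varphi_1$, and put
$\mathcal A\df\mathcal L^v+h(\cdot,v)-\varrho$ and $\psi_i\df\E^{\varphi_i}$.
Then $\mathcal A\psi_1\le0\le\mathcal A\psi_2$.
By \eqref{lyap}, $\mathcal V\df\mathcal V_{c/(4A)}$ satisfies $\mathcal A\mathcal V<0$
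outside a closed ball $B$.
Let $k\df\max_B\psi_2/\psi_1$.
If $(\psi_2-k\psi_1)/\mathcal V$ were positive somewhere, it would attain a maximum
$\delta>0$ at a point outside $B$.
At this point $f\df\psi_2-k\psi_1-\delta\mathcal V$ would have a zero maximum and
$\mathcal Af>0$, which is impossible.
Hence $\psi_2\le k\psi_1$, with equality at some point, and the strong maximum principle
proves the claim.

Part (a) follows, since both $\varphi$ and $\varphi^*$ are subquadratic.
If $\beta_R\ge\beta$, then $F[\varphi_R]\ge\beta$, so $\varphi_R=\varphi^*$ by the claim.
Then $F_R[\varphi^*]\ge F[\varphi^*]$, which forces $|a\nabla\varphi^*|\le R$.
Conversely, if $|a\nabla\varphi^*|\le R$, then $\varphi^*+\beta$ is a Lipschitz stationary
solution of \eqref{rvi}, and so equals $\varphi_R+\beta_R$ by Theorem~\ref{T-abk}.
\end{proof}

\section{Gradient Bounds}
We begin with the upper bound.
It is the estimate of \cite{BS} with $\theta$ in place of $\Theta$, stated also for the
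iterates.
The proof is by doubling of variables \cite{IL}.

\begin{theorem}\label{T-up}
Assume \textup{(H1)--(H3)}, $\Lip(h)\le L$ and $2\mu L\le c^2$. Let
\[
K\;\df\;\frac{2L}{c+\sqrt{c^2-2\mu L}}\,.
\]
Then $|\nabla\varphi^*|\le K$.
If $AK\le R<\infty$ and $|\nabla\varphi_0|\le K$, then the solution of \eqref{rvi}
satisfies $|\nabla\varphi(t,\cdot)|\le K$ for all $t$, and converges to $\varphi^*+\beta$.
\end{theorem}

\begin{proof}
Fix $T,\delta>0$. For $\lambda>0$, suppose that
\[
\varphi(t,x)-\varphi(t,y)-K|x-y|-\lambda\bigl(|x|^2+|y|^2\bigr)-\delta t
\]
is positive somewhere in $[0,T]\times\RR^{2d}$.
It then attains its maximum at a point with $t>0$ and $x\ne y$.
There $\nabla\varphi(t,x)=Kn+2\lambda x$ and $\nabla\varphi(t,y)=Kn-2\lambda y$.
Testing the Hessian on the vectors $(\sigma(x)e_j,\sigma(y)e_j)$ and summing over $j$,
we get
\begin{multline*}
\tr\bigl(a(x)\nabla^2\varphi(t,x)\bigr)-\tr\bigl(a(y)\nabla^2\varphi(t,y)\bigr)\\
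\le\;\frac{K}{|x-y|}\bigl|(I-nn\transp)\bigl(\sigma(x)-\sigma(y)\bigr)\bigr|^2+4\lambda dA\,.
\end{multline*}
Since $R\ge AK$, we have $H_R(\cdot,Kn)=H(\cdot,Kn)$.
Let $u$ attain the minimum in $H(y,Kn)$. By \eqref{shift},
\begin{multline*}
H_R\bigl(x,\nabla\varphi(t,x)\bigr)-H_R\bigl(y,\nabla\varphi(t,y)\bigr)\\
\le\;\bigl(\tfrac\mu2K^2+L\bigr)|x-y|+Kn\cdot\bigl(b(x,u)-b(y,u)\bigr)+4C\lambda\,.
\end{multline*}
Using \eqref{rvi} and (H3), we obtain
\[
\delta\;\le\;\partial_t\varphi(t,x)-\partial_t\varphi(t,y)
\;\le\;\bigl(\tfrac\mu2K^2-cK+L\bigr)|x-y|+C'\lambda\;=\;C'\lambda\,,
\]
which is false for small $\lambda$.
Letting $\lambda\downarrow0$ and then $\delta\downarrow0$ gives
$|\nabla\varphi(t,\cdot)|\le K$.
By Theorem~\ref{T-abk}, $|\nabla\varphi_R|\le K$.
Hence $F[\varphi_R]=\beta_R$, and Lemma~\ref{L-comp}(a) yields
$(\beta_R,\varphi_R)=(\beta,\varphi^*)$.
\end{proof}

We now show that the threshold and the bound in Theorem~\ref{T-up} are asymptotically
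optimal for \emph{every} nonconstant diffusion matrix.

\begin{definition}
For $\sigma$ satisfying (H2), let $\mathcal K_\sigma(c,L)$ be the supremum of
$\|\nabla\varphi^*\|_\infty$ over all compact $U$ and all $b$ and $h$ that satisfy (H1),
(H3) with rate $c$, and $\Lip(h)\le L$.
\end{definition}

\begin{theorem}\label{T-low}
Assume \textup{(H2)}, and suppose that $a$ is not constant. Then $\mu>0$, and the
following hold.
\begin{itemize}
\item[(a)] If $0<\theta\le1$, then
\[
\lim_{c\to\infty}\;\frac\mu c\;\mathcal K_\sigma\Bigl(c,\frac{\theta c^2}{2\mu}\Bigr)
\;=\;1-\sqrt{1-\theta}\,.
\]
\item[(b)] If $\theta>1$, then
$\mathcal K_\sigma\bigl(c,\frac{\theta c^2}{2\mu}\bigr)=\infty$ for all sufficiently
large $c$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\mu=0$, then $(t\xi-x)\transp\bigl(a(t\xi)-a(x)\bigr)(t\xi-x)=0$ for all
$x$, $\xi$ and $t$.
Dividing by $t^2$ and using the boundedness of $a$, we get
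$\xi\transp a(x)\xi=\lim_{t\to\infty}\xi\transp a(t\xi)\xi$, so $a$ is constant.
Thus $\mu>0$.

Fix $m\in(0,\mu)$.
Along some line with direction $n$, the Lipschitz function $n\transp an$ has a difference
quotient, and hence at some point a derivative, larger than $m$.
After a rigid motion, this point is the origin and $n=e_1$.
Write $x=(s,z)\in\RR\times\RR^{d-1}$ and $\alpha(s)\df a_{11}(s,0)$; for $d=1$ the terms
in $z$ are absent.
There is an $r>0$ such that
\begin{equation}\label{slope}
\frac{\alpha(s)-\alpha(0)}{s}\;\ge\;m\qquad\text{for }0<|s|\le r\,.
\end{equation}
Put $\bar c\df c+\frac12\Lip(\sigma)^2$ and $q(p)\df\frac m2p^2-\bar cp+L$.
We claim that $\mathcal K_\sigma(c,L)>k$ for every $k>0$ such that
\begin{equation}\label{crit}
q>0\ \text{ on }[-k-1,k+1]\qquad\text{and}\qquad
\int_{-k-1}^{k+1}\frac{\D p}{q(p)}\;\le\;\frac{r^2}{2A}\,.
\end{equation}

To prove the claim, take $M\ge\bar c$, to be chosen later, and let
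\[
U=[-Ak,Ak]\,,\qquad b(x,u)=(-\bar cs+u,\,-Mz)\,,\qquad
h(x,u)=\ell(s)+\frac{u^2}{2\alpha(0)}\,,
\]
where $\ell$ is bounded, $\Lip(\ell)=L$, and $\ell(s)=Ls$ on $[-r,r]$.
Then (H1) holds, and (H3) holds with rate $c$.
Suppose that $\varphi=\varphi^*$ satisfies $|\nabla\varphi|\le k$.
The constraint on $u$ is then inactive, so for $|s|\le r$,
\begin{equation}\label{slab}
\beta\;=\;\tfrac12\tr(a\nabla^2\varphi)+\tfrac12\nabla\varphi\transp a\nabla\varphi
-\tfrac12\alpha(0)\varphi_s^2-\bar cs\varphi_s-Mz\cdot\nabla_z\varphi+Ls\,.
\end{equation}
We show that $\beta$ is both positive and negative.

Let $p$ solve $p'=-s\,q(p)/A$ with $p(0)=k+1$, and let $\eta$ be a primitive of $p$.
By \eqref{crit}, $p$ decreases to the value $-k-1$ at some $r_1\le r$.
There is a $\delta>0$ such that $s\,q(p(s))\ge2\delta$ for all $s\in[0,r_1]$ with
$|p(s)|\le k$.

For $\lambda\in(0,1]$, the function $\varphi(s,z)-\eta(s)+\lambda|z|^2$ attains its
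minimum over $[0,r_1]\times\RR^{d-1}$.
Its $s$-derivative is negative for $s=0$ and positive for $s=r_1$, so the minimum is
interior.
At the minimum point,
\[
\nabla\varphi=\bigl(p(s),-2\lambda z\bigr)\,,\qquad
\nabla^2\varphi\ge\diag\bigl(p'(s),-2\lambda I\bigr)\,,\qquad |p(s)|\le k\,.
\]
It follows that
\[
\tfrac12\tr(a\nabla^2\varphi)\ge-\tfrac12s\,q(p)-\lambda dA\,,\qquad
\tfrac12\bigl|\nabla\varphi\transp a\nabla\varphi-\alpha(s)p^2\bigr|\le C|z|\,,
\]
where $C$ depends only on $k$ and $a$.
By \eqref{slope} and \eqref{slab},
\[
\beta\;\ge\;\tfrac12s\,q(p)-\lambda dA-C|z|+2M\lambda|z|^2
\;\ge\;\delta-\lambda dA-\frac{C^2}{8M\lambda}\,.
\]
In the same way, $\varphi(s,z)+\eta(-s)-\lambda|z|^2$ has an interior maximum over
$[-r_1,0]\times\RR^{d-1}$.
There $\nabla\varphi=(p(-s),2\lambda z)$ and $\nabla^2\varphi\le\diag(-p'(-s),2\lambda I)$.
Since now $\alpha(s)-\alpha(0)\le ms$, we obtain
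\[
\beta\;\le\;-\tfrac12|s|\,q\bigl(p(-s)\bigr)+\lambda dA+C|z|-2M\lambda|z|^2
\;\le\;-\delta+\lambda dA+\frac{C^2}{8M\lambda}\,.
\]
The constants $\delta$ and $C$ do not depend on $\lambda$ or $M$.
Choosing $\lambda$ small and then $M$ large gives a contradiction, and proves the claim.

Now let $L=\theta c^2/(2\mu)$. Then
\[
q(c\xi)\;=\;c^2\Bigl(\frac m2\,\xi^2-\frac{\bar c}{c}\,\xi+\frac{\theta}{2\mu}\Bigr)\,,
\]
and $\bar c/c\to1$ as $c\to\infty$.
If $\theta>1$, choose $m>\mu/\theta$.
For large $c$, the polynomial $q$ is positive and $\int_\RR\D p/q(p)=O(1/c)$, so
\eqref{crit} holds for all $k$. This proves (b).
If $\theta\le1$, take any positive $\xi<\bigl(1-\sqrt{1-m\theta/\mu}\,\bigr)/m$.
With $k=c\xi$ the integral in \eqref{crit} is again $O(1/c)$, and \eqref{crit} holds for
large $c$.
Letting $m\uparrow\mu$ gives the lower bound in (a).
The upper bound is Theorem~\ref{T-up}.
\end{proof}

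\begin{remark}
The function $\mathcal K_\sigma$ is nonincreasing in $c$.
Hence, for any given $c$, it is finite for all $L$ if and only if $a$ is constant.
In this sense the estimate of \cite{FM} characterizes constant diffusion matrices.
We do not determine the exact critical $L$ for a fixed finite $c$.
\end{remark}

For a single problem, the smallness condition can be removed if the control has a bounded
effect on the drift.
The proof compares a Lyapunov norm with the value at a point, an idea familiar from the
ergodic theory of non-conservative semigroups \cite{BCGM}.
Here we use it in a moving frame.
For gradient bounds over a finite horizon see \cite{Cha}.

\begin{theorem}\label{T-bdd}
Assume \textup{(H1)--(H3)}, and suppose that
\[
N\;\df\;\sup_{x,u,u'}\,|b(x,u)-b(x,u')|\;<\;\infty\,.
\]
Then $\nabla\varphi^*$ is bounded.
Consequently, for all sufficiently large finite $R$, the solution of \eqref{rvi} converges
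to $\varphi^*+\beta$.
\end{theorem}

\begin{proof}
Fix $u_0\in U$, and put $b_0\df b(\cdot,u_0)$ and $h_0\df\min_uh(\cdot,u)$.
The minimum in the definition of $H$ differs from $b_0\cdot p+h_0$ by at most $N|p|$.
Hence $\psi\df\E^{\varphi^*}$ satisfies
\[
\tfrac12\tr(a\nabla^2\psi)+(b_0+b_1)\cdot\nabla\psi+(h_0-\beta)\psi\;=\;0
\]
for some measurable $b_1$ with $|b_1|\le N$.

Fix $x\in\RR^d$, and let $\xi$ solve $\dot\xi=-b_0(\xi)$ on $\RR$ with $\xi(0)=x$.
By (H3), $\xi(t)$ stays bounded as $t\to-\infty$.
The function
\[
\Psi(t,y)\;\df\;\psi\bigl(\xi(t)+y\bigr)\,
\exp\biggl(-\int_0^t\bigl(h_0(\xi(s))-\beta\bigr)\,\D s\biggr)
\]
solves
\[
\partial_t\Psi\;=\;\mathcal A_t\Psi\;\df\;
\tfrac12\tr\bigl(a(\xi+y)\nabla^2\Psi\bigr)+\tilde b\cdot\nabla\Psi+\tilde h\,\Psi\,,
\]
where $\tilde b=(b_0+b_1)(\xi+y)-b_0(\xi)$ and $\tilde h=h_0(\xi+y)-h_0(\xi)$.
We have
\[
|\tilde b|\le\Lip(b)|y|+N\,,\qquad \tilde b\cdot y\le-c|y|^2+N|y|\,,\qquad
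|\tilde h|\le\Lip(h)|y|\,.
\]
The constants below therefore do not depend on $x$.
As in \eqref{lyap}, with $\lambda=c/(4A)$ and $\mathcal V=\mathcal V_\lambda$, we have
$\mathcal A_t\mathcal V\le(C_0-c\lambda|y|^2)\mathcal V$ for some $C_0>0$.
Since $\varphi^*$ is subquadratic, $\Psi/\mathcal V\to0$ as $|y|\to\infty$, locally
uniformly in $t$. Set
\[
M(t)\;\df\;\max_y\frac{\Psi(t,y)}{\mathcal V(y)}\,,\qquad m(t)\;\df\;\Psi(t,0)\,.
\]
By the parabolic Harnack inequality \cite{KS}, for every $\rho\ge1$ there is a
$C_\rho\ge1$ such that
\[
\Psi(s,y)\;\le\;C_\rho\,m(t+1)\qquad\text{for }t\in\RR,\ s\in[t-1,t],\ |y|\le\rho\,.
\]
In particular $m(t)\le C_1m(t+1)$.
Let $\nu\df\ln(2C_1)$, and fix $\rho$ so that $\mathcal A_t\mathcal V\le-\nu\mathcal V$
for $|y|\ge\rho$.
On $[t-1,t]\times\{|y|\ge\rho\}$, the function
$\bigl(\E^{-\nu(s-t+1)}M(t-1)+C_\rho m(t+1)\bigr)\mathcal V(y)$
is a supersolution that dominates $\Psi$ on the parabolic boundary and at infinity.
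Therefore
\[
M(t)\;\le\;\E^{-\nu}M(t-1)+C_\rho\,m(t+1)\,.
\]
Thus $\Gamma(t)\df M(t)/m(t+1)$ satisfies $\Gamma(t)\le\frac12\Gamma(t-1)+C_\rho$.
Since $\xi(t)$ is bounded as $t\to-\infty$, so is $\Gamma(t)$, and iterating gives
$\Gamma\le2C_\rho$.
Comparison with $\E^{C_0(s+1)}M(-1)\mathcal V$ now yields
\[
M(s)\;\le\;\E^{C_0}M(-1)\;\le\;2\E^{C_0}C_\rho\,\psi(x)\qquad\text{for }s\in[-1,0]\,.
\]
The interior $W^{1,2}_p$ estimate holds for leading coefficients that are uniformly
continuous in space and merely measurable in time \cite{Kry}.
Taking $p>d+2$, we obtain
\[
|\nabla\psi(x)|\;=\;|\nabla\Psi(0,0)|\;\le\;C\sup_{-1\le s\le0,\;|y|\le1}\Psi(s,y)
\;\le\;C'\psi(x)\,.
\]
So $|\nabla\varphi^*|\le C'$.
The last assertion follows from Lemma~\ref{L-comp}(b) and Theorem~\ref{T-abk}.
\end{proof}

\section{Relative Value Iteration beyond the Threshold}
Throughout this section $\Theta_0>1$ is arbitrary, and $\omega\in(0,1)$ is fixed with
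$\omega^{-2}<\Theta_0$.
The examples are built from a smooth function $f\colon\RR\to[-2,2]$ with $|f'|\le1$ and
from the scalar model
\begin{equation}\label{model}
\D X=(-cX+u)\,\D t+\sqrt{1+\varepsilon f(X)}\;\D W\,,\qquad
h(x,u)=Lf(x)+g(u)\,,
\end{equation}
where $L\df c^2/(2\varepsilon\omega^2)$.
Here (H3) holds with rate $c$.
We always take $\varepsilon\in(0,\frac14)$ so small that
\begin{equation}\label{near}
\Theta\;\le\;\omega^{-2}\Bigl(\frac{1+2\varepsilon}{1-2\varepsilon}\Bigr)^2\;<\;\Theta_0\,.
\end{equation}
Put $G(p)\df\frac\varepsilon2p^2+L$. By the choice of $L$,
\begin{equation}\label{G}
c|p|\le\omega\,G(p)\,,\qquad \frac{c^2}{2}\le\varepsilon\,G(p)\,,\qquad
\int_\RR\frac{\D p}{G(p)}=\frac{2\pi\omega}{c}\,.
\end{equation}

We use logarithmic barriers, as in the theory of state constraints \cite{LL}.
For a bounded open interval $I$ with midpoint $x_I$, and for $\gamma\in(0,1)$, let
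\[
\eta(x)\;\df\;\frac{2}{\gamma\varepsilon}\,\ln\cos\frac{\pi(x-x_I)}{|I|}\,,\qquad x\in I\,.
\]
Then $\eta\le0$, $\eta''<0$, and $\eta\to-\infty$ at the endpoints of $I$.
Moreover, for all large $c$,
\begin{equation}\label{bar}
\eta''+\gamma\,G(\eta')\;=\;\gamma L-\frac{2\pi^2}{\gamma\varepsilon|I|^2}\;\ge\;1\,.
\end{equation}
In each example we choose first $f$, $I$ and $\gamma$, then $\varepsilon$, and then $c$.

\subsection{Divergence with unbounded actions}\label{S-unb}
Let $f(x)=\sin x$, $g(u)=\frac12u^2$ and $U=\RR$.
Controls are required to be a.s.\ square integrable on bounded time intervals.
The Hamiltonian is
\[
H(x,p)\;=\;G(p)\sin x-cxp\,,
\]
and its quadratic part changes sign.
That risk-sensitive Hamiltonians can be indefinite is noted in \cite{KaSh}.
Nonconstant optimal costs are known for finite controlled chains with transient states
\cite{CF}.
In the present example the noise is uniformly nondegenerate and the drift is fully
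controlled.

Choose $I\subset(0,\pi)$ and $\gamma$ so that $\sin x-\omega x\ge\gamma$ on $I$.
By \eqref{G}, $H\ge\gamma G$ on $I$ and $H\le-\gamma G$ on $-I$.
Let $\zeta(x)\df-\eta(-x)$. Since $a\le2$, \eqref{bar} gives
\begin{equation}\label{two}
F[\eta]\ge1\ \text{ on }I\,,\qquad F[\zeta]\le-1\ \text{ on }-I\,.
\end{equation}

\begin{theorem}\label{T-div}
For all sufficiently large $c$, this problem satisfies $\Theta<\Theta_0$ and has the
following properties.
\begin{itemize}
\item[(a)]
The optimal cost is at least $1$ for initial states in $I$, and at most $-1$ for initial
states in $-I$.
The same holds with $\liminf$ in place of $\limsup$ in the criterion.
\item[(b)]
Every classical solution of \eqref{rvi} with $R=\infty$ satisfies
\[
\varphi(t,x_I)-\varphi(t,-x_I)\;\ge\;2t-C\,,
\]
where $C$ depends on $\varphi_0$.
\item[(c)]
There is no $\varphi\in C^2(\RR)$ for which $F[\varphi]$ is constant.
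\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi\df\E^\eta$ on $I$, and $\psi\df0$ elsewhere.
Then $\psi\in C^2(\RR)$ and $0\le\psi\le1$, and by \eqref{two},
$\mathcal L^u\psi+h\psi\ge\psi$ for all $x$ and $u$.
So under any control, $\E^{\int_0^t(h-1)\,\D s}\psi(X(t))$ is a local submartingale.
Since $h\ge-L$, it is dominated on $[0,T]$ by $\E^{LT+\int_0^Th\,\D s}$.
If this variable is integrable, the process is a submartingale, and
\[
\Exp_x\bigl[\E^{\int_0^Th\,\D s}\bigr]\;\ge\;\E^{T+\eta(x)}\,,\qquad x\in I\,.
\]
If it is not integrable, the same inequality holds trivially.

For $x\in-I$, use the feedback $u=-\zeta'(X)$, and let $\tau_n$ be the first time that
$\zeta(X)\ge n$.
By \eqref{two}, the process $\exp\bigl(\int_0^t(h+1)\,\D s+\zeta(X(t))\bigr)$, stopped at
$\tau_n$, is a supermartingale.
Hence $\Prob_x(\tau_n\le T)\le\E^{\zeta(x)+LT-n}$.
It follows that $X$ never leaves $-I$, so the control has continuous paths and is
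admissible.
Since $\zeta\ge0$, Fatou's lemma gives
\[
\Exp_x\bigl[\E^{\int_0^Th\,\D s}\bigr]\;\le\;\E^{-T+\zeta(x)}\,.
\]
This proves (a).

The function $V=\varphi+\int_0^t\varphi(s,0)\,\D s$ solves $\partial_tV=F[V]$.
By \eqref{two}, $\eta+t$ is a subsolution on $I$ and $\zeta-t$ is a supersolution on $-I$.
Both are infinite at the endpoints, so no boundary data enter the comparison, and
\[
V(t,x_I)\ge t+\inf_I\varphi_0\,,\qquad V(t,-x_I)\le-t+\sup_{-I}\varphi_0\,.
\]
This proves (b).
Finally, $F[\varphi]\ge1$ at a minimum point of $\varphi-\eta$ in $I$, and
$F[\varphi]\le-1$ at a maximum point of $\varphi-\zeta$ in $-I$. This proves (c).
\end{proof}

\begin{remark}
In this model $\theta=\omega^{-2}$.
If we take $\omega\ge1$ instead, then Theorem~\ref{T-up} with $U=[-K,K]$ provides a
Lipschitz solution of the HJB equation for $U=\RR$, for every $c$.
So, as $c\to\infty$, solvability is lost precisely on crossing $\theta=1$.
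\end{remark}

\subsection{Convergence to a wrong value}
With a compact action set the optimal cost is constant, by Theorem~\ref{T-abs}.
The obstruction just found can, however, be placed at infinity.
For $x=(s,z)\in\RR^2$, let $\nu(z)\df(1+z^2)^{1/4}$, $U=[-1,1]$, and
\begin{equation}\label{plane}
\begin{gathered}
b(x,u)=\bigl(-cs+\nu(z)u,\,-cz\bigr)\,,\qquad
\sigma(x)=\diag\bigl(\sqrt{1+\varepsilon\sin s},\,1\bigr)\,,\\
h(x,u)=L\sin s+\tfrac12\nu(z)^2u^2\,.
\end{gathered}
\end{equation}
The constants and the barriers are those of Section~\ref{S-unb}.
The effect of the control on the drift is unbounded, as it must be in view of
Theorem~\ref{T-bdd}.

\begin{theorem}\label{T-wrong}
For all sufficiently large $c$, the smooth data in \eqref{plane} satisfy
\textup{(H1)--(H3)} with rate $c-1$, and $\Theta<\Theta_0$, but $\nabla\varphi^*$ is
unbounded.
For every $R<\infty$ and every initial condition, the solution of \eqref{rvi} satisfies
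\[
\lim_{t\to\infty}\varphi(t,0)\;=\;\beta_R\;<\;\beta\,.
\]
\end{theorem}

\begin{proof}
We have $|\nu'|\le\frac12$, $|(\nu^2)'|\le1$ and $\Lip(\sigma)\le\varepsilon$.
So (H1)--(H3) hold with rate $c-1$, and $\Lip(h)\le L+1$.
The bound for $\Theta$ in \eqref{near} is thus multiplied by a factor that tends to $1$ as
$c\to\infty$.

Suppose that $|\nabla\varphi^*|\le k$.
Where $\nu(z)\ge k$ the constraint on $u$ is inactive, and the HJB equation reads
\begin{equation}\label{split}
F^{(1)}[\varphi^*(\cdot,z)](s)+F^{(2)}[\varphi^*(s,\cdot)](z)\;=\;\beta\,.
\end{equation}
Here $F^{(1)}$ is the operator in \eqref{two}, and
$F^{(2)}[\chi]\df\frac12\chi''+\frac12(\chi')^2-cz\chi'$.
For $\lambda\in(0,\frac14]$ put
\[
\chi_\pm(z)\;\df\;\kappa_\pm\ln z\mp\lambda z^2\,,\qquad
\kappa_\pm\;\df\;\frac{\pm\frac12-\beta}{c}\,.
\]
For $c\ge1$ and $z\ge1$ we have $4\lambda^2z^2+\lambda\le2c\lambda z^2$, and a direct
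computation gives
\[
F^{(2)}[\chi_+]\ge\beta-\tfrac12-Cz^{-2}\,,\qquad
F^{(2)}[\chi_-]\le\beta+\tfrac12+Cz^{-2}\,,
\]
with $C$ independent of $\lambda$.
Fix $z_0\ge1$ such that $\nu(z_0)\ge k$ and $Cz_0^{-2}<\frac12$.
By \eqref{two}, $\eta(s)+\chi_+(z)$ is a strict subsolution of \eqref{split} on
$I\times(z_0,\infty)$.
Since $\varphi^*$ is Lipschitz, $\varphi^*-\eta-\chi_+$ attains its minimum over
$I\times[z_0,\infty)$.
The minimum must lie on $z=z_0$, where the function is bounded below uniformly in
$\lambda$.
Letting $\lambda\downarrow0$, and arguing in the same way with the strict supersolution
$\zeta+\chi_-$, we obtain
\[
\varphi^*(x_I,z)\ge\kappa_+\ln z-C'\,,\qquad
\varphi^*(-x_I,z)\le\kappa_-\ln z+C'\,,\qquad z\ge z_0\,.
\]
Hence $2kx_I\ge c^{-1}\ln z-2C'$ for all $z\ge z_0$, which is impossible.
So $\nabla\varphi^*$ is unbounded, and the last assertion follows from
Lemma~\ref{L-comp}(b) and Theorem~\ref{T-abk}.
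\end{proof}

\subsection{An exponential lower bound}
For the model \eqref{model} with $U=[-N,N]$, the iteration has the correct limit when $R$
is large, by Theorem~\ref{T-bdd}.
We show that it can take exponentially long to get there.
The gradient of $\varphi^*$ will have an interior layer, which an exponentially small
change of the cost moves by a fixed distance.
The idea comes from the slow motion of viscous shock layers \cite{KK} and from the
sensitivity of ground states in double wells \cite{Sim}.

\begin{theorem}\label{T-slow}
Let $g(u)=\frac12u^2+c|u|$.
There exist $f$, $\varepsilon$, $c$ and $\kappa>0$, depending only on $\Theta_0$ and
$\omega$, with the following property.
For every sufficiently large $N$ there is an $e_N\in C_c^\infty(\RR)$ with
$\|e_N\|_{C^1}\le\E^{-\kappa N}$, such that the model \eqref{model} with $U=[-N,N]$ and
running cost $h-e_N$ satisfies \textup{(H1)--(H3)}, $\Theta<\Theta_0$, and
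\[
\max_{|x|\le1}\;\bigl|\varphi(t,x)-\varphi^*(x)-\beta\bigr|\;\ge\;\kappa N
\qquad\text{for all }t\in[0,\E^{\kappa N}]\,.
\]
Here $\varphi$ is the solution of \eqref{rvi} for any $R\in(0,\infty]$ and any even initial
condition, for example $\varphi_0=0$.
\end{theorem}

\begin{proof}
Choose $f$ even, with $f(x)=x-1$ on $[1,2]$ and $f(0)<-\omega$.
This is possible because $\omega<1$.
Choose $\rho\in(0,1)$ and $0<\gamma\le(1-\omega)/4$ so that
\[
f(x)+\omega(1+|x|)\;\le\;-2\gamma\qquad\text{on }J\df[-\rho,\rho]\,.
\]
Let $I=(\frac32,2)$.
Take $\varepsilon\le\gamma/9$ satisfying \eqref{near}, and then $c$ so large that
\eqref{bar} holds and $\pi/(\gamma c)\le\rho/16$.
Set $P\df(1+3\varepsilon)N$.
Below, $N$ is large and $C$ does not depend on $N$.

We first study the unperturbed problem.
Let $(\beta,\phi)$ be the pair given for it by Theorem~\ref{T-abs}.
Its Hamiltonian is
\[
H(x,p)\;=\;f(x)G(p)-cxp+\Lambda(p)+\tfrac12(|p|-c-N)_+^2\,,
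\]
where $\Lambda(p)\df\frac12p^2-\frac12(|p|-c)_+^2$ lies between $c|p|-\frac12c^2$ and
$c|p|$.
By Lemma~\ref{L-comp}(a), $\phi$ is even.
By \eqref{G},
\[
H(x,p)\;\ge\;\bigl((1-\omega)(x-1)-\varepsilon\bigr)G(p)\;\ge\;\gamma G(p)
\qquad\text{for }x\in I\,.
\]
Evaluating $F[\phi]$ at a minimum point of $\phi-\eta$ gives $\beta\ge1$.
The control $u\equiv0$ gives $\beta\le2L$.

The derivative $p_0\df\phi'$ solves the ordinary differential equation
\begin{equation}\label{ode}
p'\;=\;S(x,p)\;\df\;\frac{2}{a(x)}\bigl(\beta-H(x,p)\bigr)\,.
\end{equation}
Let $x\in J$, so that $1-2\varepsilon\le a(x)\le1$.
If $|p|\le P$, then $\frac12(|p|-N)_+^2\le\frac92\varepsilon^2p^2\le\gamma G(p)$, and
\eqref{G} yields $H\le-\gamma G$.
If $|p|\ge P$, then $|p|>N+c$ and
\begin{equation}\label{quad}
H(x,p)\;=\;\tfrac12a(x)p^2-cxp-N(|p|-c)+\tfrac12N^2+Lf(x)\,.
\end{equation}
In this range
$\sgn(p)\,\partial_pH\ge(\varepsilon-6\varepsilon^2)N-c\ge\varepsilon N/2$, and
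$H(x,\pm4N)\ge N^2$.
Thus, for $x\in J$,
\begin{equation}\label{S}
\begin{aligned}
S(x,p)&\ge2\gamma G(p)&&\text{if }|p|\le P\,,\\
\sgn(p)\,\partial_pS(x,p)&\le-\varepsilon N&&\text{if }|p|\ge P\,,\\
S(x,p)&<0&&\text{if }|p|=4N\,.
\end{aligned}
\end{equation}

Consider a solution of \eqref{ode} that vanishes at some $x_0\in J$.
By \eqref{S}, it has the sign of $x-x_0$, exists on all of $J$, and satisfies $|p|\le4N$.
By \eqref{G} and \eqref{S}, it crosses $[-P,P]$ within a length
$\pi/(\gamma c)\le\rho/16$, and it cannot re-enter this interval.
Hence
\begin{equation}\label{layer}
\sgn(x-x_0)\,p(x)\;\ge\;P\qquad\text{for }x\in J,\ |x-x_0|\ge\rho/16\,.
\end{equation}
This applies to $p_0$ with $x_0=0$.
Let $p_1$ be the solution with $x_0=-\rho/4$, and put $D\df p_1-p_0$.
Solutions of \eqref{ode} do not cross, so $D>0$ on $J$.
By \eqref{layer},
\begin{equation}\label{gap}
D\;\ge\;2N\qquad\text{on }[-3\rho/16,\,-\rho/16]\,.
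\end{equation}
On $[\rho/2,\rho]$ both solutions are at least $P$, so $D'\le-\varepsilon ND$.
On $[-\rho,-\rho/2]$ both are at most $-P$, so $D'\ge\varepsilon ND$.
Therefore
\begin{equation}\label{tiny}
D\le8N\E^{-\varepsilon\rho N/4}\quad\text{and}\quad|D'|\le CND
\qquad\text{for }3\rho/4\le|x|\le\rho\,.
\end{equation}

We now move the layer from $0$ to $-\rho/4$.
Fix $\chi\in C_c^\infty((-\rho,\rho))$ with $0\le\chi\le1$ and $\chi=1$ on
$[-3\rho/4,3\rho/4]$. Define
\[
\hat\phi(x)\;\df\;\phi(x)+\int_0^x\chi(y)D(y)\,\D y\,,\qquad
e_N\;\df\;\frac a2\bigl(\chi'D-\chi(1-\chi)D^2\bigr)\,.
\]
On $J$ we have $\hat\phi'=(1-\chi)p_0+\chi p_1$.
For $3\rho/4\le|x|\le\rho$, the function $H(x,\cdot)$ is given between $p_0(x)$ and
$p_1(x)$ by the quadratic polynomial \eqref{quad}.
It follows that $F[\hat\phi]=\beta+e_N$ on $\RR$, and that $e_N$ is smooth.
By \eqref{tiny}, $\|e_N\|_{C^1}\le\E^{-\kappa N}$ with $\kappa\df\varepsilon\rho/8$.
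In particular, the problem with cost $h-e_N$ still has $\Theta<\Theta_0$.
Since $\hat\phi-\phi$ is bounded, Lemma~\ref{L-comp}(a) shows that this problem has optimal
cost $\beta$ and that $\varphi^*=\hat\phi$.
As $\phi$ is even, \eqref{gap} gives
\[
\varphi^*(\rho)-\varphi^*(-\rho)\;=\;\int_J\chi D\,\D y\;\ge\;\frac{\rho N}{4}\,.
\]

On the other hand, the iterates of the unperturbed problem are even in $x$.
So by \eqref{stab} the iterates of the perturbed problem satisfy
\[
|\varphi(t,\rho)-\varphi(t,-\rho)|\;\le\;2t\,\E^{-\kappa N}\;\le\;2
\qquad\text{for }t\le\E^{\kappa N}\,.
\]
Hence the error at one of the points $\pm\rho$ is at least $\rho N/8-1\ge\kappa N$.
\end{proof}

\begin{remark}
Below the threshold, the size of the action set has no such effect.
If $\theta\le1$ in this model and $\varphi_0=0$, then by Theorem~\ref{T-up} the constraints
on $u$ and $w$ are never active once $N\ge K$ and $R\ge AK$.
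The iterates and their limit are then independent of $N$ and $R$.
\end{remark}

\end{document}
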